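# A Short Proof of Dual Stability for Entropy Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn algorithm is often run along a decreasing sequence of regularization parameters, each run starting from the dual variables of the previous one. In support of this practice, Schmitzer proved a stability theorem that is independent of the cost. For marginals on at most $N$ points whose masses are multiples of $1/M$, the dual solutions for $\varepsilon_1>\varepsilon_2$ differ in oscillation by at most $\varepsilon_1N(4\log N+24\log M)$. The original proof combines a graph decomposition, an auxiliary optimization problem and an induction. We replace all three by a comparison of the masses crossing a single cut. The proof takes half a page and gives the smaller bound $6\,\varepsilon_1N\log M$. An example shows that this order is attained.

## 1 Introduction

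### 1.1 Motivation and Related Work

**Entropy Regularization and $\varepsilon$-Scaling.** Adding an entropy term of weight $\varepsilon$ turns discrete optimal transport into a matrix scaling problem, which the Sinkhorn algorithm solves [5]. The algorithm is slow for small $\varepsilon$. Kosowsky and Yuille [9] therefore suggested lowering $\varepsilon$ gradually, as is done for the auction algorithm [2]. Convergence results for such schemes are given in [3, 11].

**Stability of Dual Solutions.** A warm start is useful if the dual solution moves little when $\varepsilon$ is lowered. Cominetti and San Martín [4] describe the limit $\varepsilon\to0$ for linear programs, with estimates that depend on the cost. Delalande [7] gives non-asymptotic bounds in the semi-discrete setting. The cost-independent estimate considered here is the main theorem of Schmitzer [12, Section 4.3].

The only earlier proof we know of is the one in [12, Section 4.3 and Appendix A]. It forms a directed graph from the large entries of the two optimal couplings, and controls the dual variables along paths inside each strongly connected component. The offsets between components are then identified as optimizers of a reduced problem. Stability of that problem is shown by an induction that merges its variables one at a time.

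**Cuts in Matrix Scaling.** The size of the scaling factors of a single matrix is bounded in [8, 1, 13]. These bounds use the arithmetic of the marginals, but they depend on the matrix entries and hence on the cost. Splitting a sorted vector at a large gap is also an established device. Linial, Samorodnitsky and Wigderson [10] apply it to marginal errors, and Dadush and Ramachandran [6] additionally shrink gaps between scaling factors.

### 1.2 Contribution and Outline

Section 2 recalls the dual problem. In Section 3 we prove the stability theorem under its original hypotheses and with a smaller bound. The proof uses only the first order optimality condition and Lemma 1.1 below.

One step is taken from [12]: a mass imbalance smaller than $1/M$ must vanish. Our contribution is to apply this to a level set of the *difference* of the two dual solutions. For such a set, the two inequalities that force the imbalance to vanish also finish the proof.

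Section 4 discusses sharpness and $\varepsilon$-scaling. Neither that section nor the appendix is needed for the theorem.

### 1.3 Notation and Preliminaries

The sets $X$, $Y$ and $Z$ are finite and non-empty. We write $\mathcal P(Z)$ for the probability vectors on $Z$, and $\pi(T)=\sum_{z\in T}\pi(z)$ for $T\subset Z$. The oscillation of $f\in\mathbb R^Z$ is $\operatorname{osc}f=\max f-\min f$. The maximum of a positive function over the empty set is taken to be $0$.

We use the standard comparison of maximum and soft maximum in the following form.

**Lemma 1.1 (Mass and Maximum).** *Let $\rho\in\mathcal P(Z)$ have all entries at least $M^{-2}$. Let $k:Z\to(0,\infty)$, $\varepsilon>0$ and $\pi(z)=k(z)^{1/\varepsilon}\rho(z)$. Then for every $T\subset Z$,*
$$\pi(T)^{\varepsilon}\;\le\;\max_T k\;\le\;M^{2\varepsilon}\,\pi(T)^{\varepsilon}.$$

*Proof.* The sum $\pi(T)$ is at most $(\max_Tk)^{1/\varepsilon}$ because $\rho(T)\le1$. If $T\ne\emptyset$, one of its terms is at least $M^{-2}(\max_Tk)^{1/\varepsilon}$. ∎

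## 2 Entropy Regularized Optimal Transport

**Definition 2.1 (Dual Problem).** Given $\mu\in\mathcal P(X)$, $\nu\in\mathcal P(Y)$, a cost $c\in\mathbb R^{X\times Y}$ and $\varepsilon>0$, the dual problem is to maximize
$$J_\varepsilon(\alpha,\beta)=\langle\alpha,\mu\rangle+\langle\beta,\nu\rangle-\varepsilon\sum_{x,y}e^{[\alpha(x)+\beta(y)-c(x,y)]/\varepsilon}\,\mu(x)\,\nu(y)$$
over $(\alpha,\beta)\in\mathbb R^X\times\mathbb R^Y$.

Up to an additive constant, this is the functional used in [12, Section 4.3]. At a maximizer its partial derivatives vanish. This says exactly that
$$\pi(x,y)=e^{[\alpha(x)+\beta(y)-c(x,y)]/\varepsilon}\,\mu(x)\,\nu(y)\tag{2.1}$$
is a *coupling*, that is, it has row sums $\mu$ and column sums $\nu$.

## 3 Stability of Dual Solutions

### 3.1 Main Result

**Assumption 3.1 (Atomic Mass [12]).** All entries of $\mu$ and $\nu$ are positive integer multiples of $1/M$, where $M$ is a positive integer.

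Positivity is also used in [12]. It cannot be dropped, since the dual variable at a point without mass is arbitrary.

**Theorem 3.2 (Dual Stability).** *Let $|X|,|Y|\le N$ and let Assumption 3.1 hold. Let $\varepsilon_1>\varepsilon_2>0$, and let $(\alpha_a,\beta_a)$ maximize $J_{\varepsilon_a}$ for $a=1,2$. Then $\Delta\alpha=\alpha_2-\alpha_1$ and $\Delta\beta=\beta_2-\beta_1$ satisfy*
$$\max\{\operatorname{osc}\Delta\alpha,\ \operatorname{osc}\Delta\beta\}\;\le\;3\,\varepsilon_1\,(|X|+|Y|-1)\log M\;\le\;6\,\varepsilon_1N\log M.$$

**Remark 3.3 (Relation to [12]).** Since $6\log M\le4\log N+24\log M$, Theorem 3.2 contains both estimates of Schmitzer's theorem.

**Remark 3.4 (Proof Strategy).** We place the values of $\Delta\alpha$ and $-\Delta\beta$ on one line and cut at a gap. If the gap is wide, the first coupling sends little mass downward across the cut, and the second sends little mass upward. Atomicity then forces each coupling to send equal masses in the two directions. This is impossible, because on the scale of Lemma 1.1 passing from the first coupling to the second increases the downward mass and decreases the upward mass.

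### 3.2 Proof of Theorem 3.2

Define $f$ on the disjoint union $X\sqcup Y$ by $f=\Delta\alpha$ on $X$ and $f=-\Delta\beta$ on $Y$. It takes at most $|X|+|Y|$ values, so it suffices to show that consecutive values differ by at most $3\varepsilon_1\log M$.

Suppose instead that $t<t+\delta$ are consecutive values with $\delta>3\varepsilon_1\log M$. Then
$$\kappa:=e^{-\delta}M^{2\varepsilon_1}\;<\;M^{-\varepsilon_1}\;\le\;M^{-\varepsilon_2}\;\le\;1.\tag{3.1}$$
Let $A=\{x\in X:f(x)>t\}$ and $B=\{y\in Y:f(y)>t\}$. The pairs that cross the gap downward and upward form the sets
$$D=A\times(Y\setminus B),\qquad U=(X\setminus A)\times B.$$

For $a=1,2$ put $k_a(x,y)=e^{\alpha_a(x)+\beta_a(y)-c(x,y)}$, and let $\pi_a(x,y)=k_a(x,y)^{1/\varepsilon_a}\mu(x)\nu(y)$ be the coupling (2.1). Since $k_2(x,y)/k_1(x,y)=e^{f(x)-f(y)}$, we have $k_1\le e^{-\delta}k_2$ on $D$ and $k_2\le e^{-\delta}k_1$ on $U$. Lemma 1.1, with $\rho=\mu\otimes\nu$ and $M^{2\varepsilon_a}\le M^{2\varepsilon_1}$, gives
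$$
\begin{aligned}
\pi_1(D)^{\varepsilon_1}&\le\max_Dk_1\le e^{-\delta}\max_Dk_2\le\kappa\,\pi_2(D)^{\varepsilon_2},\\
\pi_2(U)^{\varepsilon_2}&\le\max_Uk_2\le e^{-\delta}\max_Uk_1\le\kappa\,\pi_1(U)^{\varepsilon_1}.
\end{aligned}\tag{3.2}
$$
All masses are at most $1$, so (3.1) and (3.2) imply $\pi_1(D)<1/M$ and $\pi_2(U)<1/M$.

Both couplings have marginals $\mu$ and $\nu$, hence
$$\pi_a(D)-\pi_a(U)=\pi_a(A\times Y)-\pi_a(X\times B)=\mu(A)-\nu(B),\qquad a=1,2.$$
The right-hand side is an integer multiple of $1/M$. It is less than $1/M$ (take $a=1$) and greater than $-1/M$ (take $a=2$), so it is zero. Thus $\pi_a(D)=\pi_a(U)$ for both $a$, and the two lines of (3.2) can be chained:
$$\pi_1(D)^{\varepsilon_1}\le\kappa\,\pi_2(D)^{\varepsilon_2}=\kappa\,\pi_2(U)^{\varepsilon_2}\le\kappa^2\,\pi_1(U)^{\varepsilon_1}=\kappa^2\,\pi_1(D)^{\varepsilon_1}.$$

As $\kappa<1$, we get $\pi_1(D)=\pi_1(U)=0$. All entries of $\pi_1$ are positive, so $D=U=\emptyset$. Every $x\in X$ therefore lies on the same side of the gap as every $y\in Y$, which puts all of $X\sqcup Y$ on one side. This contradicts the fact that $f$ takes both values $t$ and $t+\delta$. ∎

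**Remark 3.5 (General Marginals).** For arbitrary strictly positive marginals, let $\eta$ be the smallest non-zero value of $|\mu(A)-\nu(B)|$ over $A\subset X$ and $B\subset Y$. This quantity also appears in [13, (2.2)]. Every point has mass at least $\eta$, and any imbalance smaller than $\eta$ vanishes. The proof uses nothing else about $M$, so Theorem 3.2 holds for these marginals with $M$ replaced by $1/\eta$.

## 4 Sharpness and Application to $\varepsilon$-Scaling

### 4.1 A Lower Bound

In general, the bound of Theorem 3.2 can be improved by at most a constant factor.

**Proposition 4.1 (Sharpness).** *Let $K>N\ge2$ be integers, let $M=NK+N-1$, and let $0<\varepsilon_2\le\varepsilon_1/2$. There are marginals on $N$ points satisfying Assumption 3.1, and a finite cost $c\ge0$, for which*
$$\operatorname{osc}\Delta\beta\ge\tfrac18\,\varepsilon_1N\log M.$$

The example is given in Appendix A.

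### 4.2 A Single $\varepsilon$-Scaling Step

In [12, Section 4.4], an asymmetric Sinkhorn algorithm with parameter $\varepsilon_2$ is started from the exact dual variable $\beta_1$. It is stopped once a fraction $q\in(0,1)$ of the mass has been assigned. The stability theorem enters the iteration bound derived there only through its constant. With Theorem 3.2 in its place, the bound on the number $n$ of iterations becomes
$$n\le2+\frac{\varepsilon_1}{\varepsilon_2}\cdot\frac{(6N+1)\log M}{1-q}.$$

## 5 Conclusion

Cost-independent stability of the dual solutions follows from the mass balance across one cut. The argument removes the $\log N$ term from the original estimate and gives the optimal order $\varepsilon_1N\log M$. Like the original theorem, it concerns exact maximizers. The treatment of inexact warm starts, which [12] identifies as the missing step in a full analysis of $\varepsilon$-scaling, is not addressed here.

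## Appendix A: Proof of Proposition 4.1

Let $X=Y=\{1,\dots,N\}$. Define $\pi^*(i,i)=K/M$ for $i\le N$, $\pi^*(i+1,i)=1/M$ for $i<N$, and $\pi^*=0$ elsewhere. Let $\mu$ and $\nu$ be the marginals of $\pi^*$, and let $\Gamma$ be its support. As a bipartite graph, $\Gamma$ is a path, so $\pi^*$ is the only coupling supported in $\Gamma$. Set $c=0$ on $\Gamma$ and $c=C>0$ on its complement $\Gamma^c$.

Write $\mathrm{KL}(\pi|\rho)=\sum\pi\log(\pi/\rho)\ge0$ for probability vectors. By (2.1), every coupling $\pi$ satisfies
$$\langle c,\pi\rangle+\varepsilon_a\mathrm{KL}(\pi|\mu\otimes\nu)=\varepsilon_a\mathrm{KL}(\pi|\pi_a)+\langle\alpha_a,\mu\rangle+\langle\beta_a,\nu\rangle .$$
So $\pi_a$ minimizes the left-hand side, and comparison with $\pi^*$ gives
$$C\,\pi_a(\Gamma^c)\le\varepsilon_a\mathrm{KL}(\pi^*|\mu\otimes\nu).$$
As $C\to\infty$, every accumulation point of $\pi_a$ is therefore a coupling supported in $\Gamma$. By compactness, $\pi_a\to\pi^*$.

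Dividing (2.1) at $(i+1,i+1)$ by (2.1) at $(i+1,i)$ yields
$$\beta_a(i+1)-\beta_a(i)=\varepsilon_a\log\frac{\pi_a(i+1,i+1)\,\nu(i)}{\pi_a(i+1,i)\,\nu(i+1)}\;\longrightarrow\;\varepsilon_a\log\frac{K\,\nu(i)}{\nu(i+1)}.$$
We sum over $i<N$ and use $\nu(1)/\nu(N)=(K+1)/K$ to obtain
$$\lim_{C\to\infty}\big[\Delta\beta(1)-\Delta\beta(N)\big]=(\varepsilon_1-\varepsilon_2)\Big[(N-1)\log K+\log\tfrac{K+1}{K}\Big].$$
Since $\varepsilon_1-\varepsilon_2\ge\varepsilon_1/2$, $N-1\ge N/2$ and $K^2>M$, this limit is strictly larger than $\frac18\varepsilon_1N\log M$. Any sufficiently large $C$ proves the claim. ∎
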